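# Sharp Last-Iterate Rates for Cyclic Projections and Cyclic Resolvent Iterations with a Common Solution

Claude

*Autonomous unpublished manuscript*

We determine how fast the last iterate of a cyclic method approaches feasibility. For $N\ge2$ closed convex sets with a common point in a real Hilbert space, $n$ sweeps of cyclic projections, started within distance $R$ of the intersection, end within distance $NR\sqrt{2/n}$ of every set. For three or more convex sets, the best earlier dimension-free bound known to us has order $n^{-1/4}$. More generally, we consider $N$ firmly nonexpansive mappings that have a common fixed point and satisfy a three-point angle condition with constant $\sigma\in[1,\infty]$. In infinite dimension, the worst squared residual equals $R^2\min\{1,\,N(N+\sigma)/n,\,\sqrt{N^3/n}\}$ up to absolute constants. We also treat every fixed scheme built by compositions and convex combinations from averaged mappings with a common fixed point. Its residual is $o(n^{-1/2})$ when the mappings are proximal-gradient steps for convex minimization, whereas one linear variational inclusion and one subspace slow its worst case to order $n^{-1/4}$.

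## 1. Introduction

Let $H$ be a real Hilbert space. For a nonempty closed convex set $C\subset H$, write $P_C$ for the metric projection and $d(x,C)$ for the distance. A mapping $S:H\to H$ is nonexpansive if
$$D_S(x,y):=\|x-y\|^2-\|Sx-Sy\|^2\ge0,\quad\forall x,y\in H. \tag{1}$$
Such a mapping is *averaged with constant* $\kappa\ge0$ if
$$\|(x-Sx)-(y-Sy)\|^2\le\kappa D_S(x,y),\quad\forall x,y\in H. \tag{2}$$
The case $\kappa=1$ gives the firmly nonexpansive mappings, which are exactly the resolvents $J_A=(I+A)^{-1}$ of maximal monotone operators [1].

Three common kinds of constraints are fixed point problems for averaged mappings.

- Minimizing over $C$ a convex function $f:H\to\mathbf R$ with $L_f$-Lipschitz gradient corresponds to $P_C(I-\lambda\nabla f)$, where $0<\lambda<2/L_f$.
- The variational inclusion $0\in Ax+Bx$ corresponds to $J_{\lambda A}(I-\lambda B)$, where $0<\lambda<2\eta$. Here $A$ is maximal monotone and $B$ is $\eta$-inverse strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$.
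- A generalized mixed equilibrium problem corresponds to the same formula with the resolvent of a bifunction [2].

Let $S_1,\dots,S_N$ be averaged, with $N\ge2$ and $\Omega:=\bigcap_i\mathrm{Fix}(S_i)\ne\emptyset$. We measure the violation of the constraints by the *residual*
$$r(x):=\max_{1\le i\le N}\|x-S_ix\|. \tag{3}$$
A *composite mapping* is obtained from $I,S_1,\dots,S_N$ by finitely many compositions and convex combinations with positive coefficients. Its *length* is the total number of occurrences of the $S_i$. Examples are averages, the $W$-mappings of Atsushiba and Takahashi [3], and the product that defines the *cyclic method*
$$x_{n+1}=S_N\cdots S_2S_1x_n,\quad\forall n\ge0. \tag{4}$$

In 2014, Ceng et al. [4] combined all three kinds of constraints in one algorithm for a triple hierarchical variational inequality. Step 3 in the proof of [4, Theorem 24] recovers the individual constraints from the increments. Its basic estimate has the form
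$$r(x_n)^2\le\mathrm{const}\cdot\|x_{n+1}-x_n\|+\text{(vanishing terms)} \tag{5}$$
and treats all constraints alike. We ask whether the square root lost in (5) is real. To isolate this question, we omit the steepest-descent terms of [4].

The increments of an averaged iteration are $O(n^{-1/2})$, so (5) yields $r(x_n)=O(n^{-1/4})$. On the other hand, $\sum r(x_n)^2<\infty$, so the best of the first $n$ iterates has residual $O(n^{-1/2})$. The residuals need not decrease, and this leaves a gap even for the method of cyclic projections [5].

**Problem 1.** Let $S_i=P_{C_i}$ in (4), and let $d(x_0,\Omega)\le1$. How large can $\max_i d(x_n,C_i)$ be, in terms of $n$ and $N$?

For two sets the rate $n^{-1/2}$ is classical. For linear subspaces, numerical range methods show that the increments are $O(1/n)$; see Delyon and Delyon [6] and Badea and Seifert [7]. Reich and Zalas [8] proved that the distances to the subspaces are $o(n^{-1/2})$. For the mean squared distance to subspaces, Evron et al. [9] gave a lower bound of order $N/n$ when $n\ge N$, and Swartworth et al. [10] gave an upper bound of order $N^2/n$. The spectral arguments do not apply to general convex sets, for which Evron et al. [11] obtained order $n^{-1/4}$ for the distances. Cai and Diakonikolas [12] studied last iterates of incremental methods with small step sizes.

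**Problem 2.** Does the rate depend on the kind of constraint? If so, which property of the mappings decides it?

Theorems 8 and 10 answer Problem 1. In infinite dimension the worst case has order $\min\{1,N/\sqrt n\}$, and subspaces attain it. This also closes the gap between [9] and [10].

For Problem 2 we use a three-point angle condition. It holds for minimization constraints and is preserved by compositions and convex combinations. Theorem 9 shows that an averaged mapping with a fixed point and with this property satisfies $\sum n\|x_{n+1}-x_n\|^2<\infty$. Theorem 10 gives the exact worst-case order of (4), for firmly nonexpansive mappings in infinite dimension, as a function of the angle constant. Theorem 11 treats general composite mappings. Theorem 12 shows that for a linear firmly nonexpansive mapping, applied in infinitely many copies, the condition is also necessary for the fast rate.

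## 2. Preliminaries

For triples $u=(u_1,u_2,u_3)$ and $v=(v_1,v_2,v_3)$ in $H^3$, put
$$\begin{aligned}\langle u,v\rangle_\triangle&=\sum_{i<j}\langle u_i-u_j,v_i-v_j\rangle,\qquad \|u\|_\triangle^2=\langle u,u\rangle_\triangle,\\ [u,v]&=\langle u_1-u_3,v_2-v_3\rangle-\langle u_2-u_3,v_1-v_3\rangle.\end{aligned} \tag{6}$$
The bracket is bilinear and antisymmetric, and $|[u,v]|\le\|u\|_\triangle\|v\|_\triangle$. Mappings act on triples coordinatewise.

**Definition 3.** A nonexpansive mapping $S$ is *$\sigma$-angle-bounded* if
$$|[Su,u]|\le\sigma\big(\|u\|_\triangle^2-\|Su\|_\triangle^2\big),\quad\forall u\in H^3. \tag{7}$$
For $\sigma=\infty$ no condition is imposed. The term *angle-bounded* alone means that (7) holds with a finite $\sigma$.

The corresponding condition for a monotone operator $A$ is
$$|[y,g]|\le\theta\langle y,g\rangle_\triangle\quad\text{whenever } g_i\in Ay_i,\ i=1,2,3. \tag{8}$$
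This is a symmetric variant of the angle-boundedness of Brézis and Browder [13], which was studied further by Baillon and Haddad [14].

**Lemma 4.** *Let $S_i$ be averaged with constant $\kappa_i$ and $\sigma$-angle-bounded, for $1\le i\le N$.*

(i) *Every convex combination of the $S_i$ is averaged with constant $\max_i\kappa_i$ and is $\sigma$-angle-bounded.*

(ii) *The product $S_N\cdots S_1$ is averaged with constant $\kappa=\sum_i\kappa_i$ and is $(\sigma+\kappa/2)$-angle-bounded.*

*Proof.* Part (i) follows from the linearity of the bracket and the convexity of squared seminorms. The statement on averagedness in (ii) is standard [1]: apply (2) to each factor and use the Cauchy–Schwarz inequality.

For the angle, put $u^0=u$, $u^i=S_iu^{i-1}$, $g^i=u^{i-1}-u^i$, and $\delta_i=\|u^{i-1}\|_\triangle^2-\|u^i\|_\triangle^2$. Since $u^0=u^{i-1}+\sum_{j<i}g^j$, we have
$$[u^N,u^0]=-\sum_i[g^i,u^0]=\sum_i[u^i,u^{i-1}]-\sum_{j<i}[g^i,g^j].$$
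The first sum on the right has modulus at most $\sigma\sum_i\delta_i$. By (2), $\|g^i\|_\triangle^2\le\kappa_i\delta_i$. Hence the second sum has modulus at most $\frac12(\sum_i\|g^i\|_\triangle)^2\le\frac\kappa2\sum_i\delta_i$. Finally, $\sum_i\delta_i=\|u^0\|_\triangle^2-\|u^N\|_\triangle^2$. □

**Lemma 5.** (i) *The subdifferential of a proper lower semicontinuous convex function satisfies (8) with $\theta=1$. A $\beta$-strongly monotone, $L_B$-Lipschitz mapping satisfies it with $\theta=L_B/\beta$. For a given $\theta$, condition (8) is preserved by sums and positive multiples.*

(ii) *If $A$ is maximal monotone and satisfies (8), then $J_A$ is $(\theta/2)$-angle-bounded.*

(iii) *If $B:H\to H$ is $\eta$-inverse strongly monotone and satisfies (8), then $I-\lambda B$ is averaged and angle-bounded for $0<\lambda<2\eta$.*

*Proof.* (i) Read indices modulo $3$. For a subdifferential, both numbers $\sum_i\langle g_i,y_i-y_{i\pm1}\rangle$ are nonnegative. Their sum is $\langle y,g\rangle_\triangle$ and their difference is $[y,g]$. In the second case, $|[y,g]|\le L_B\|y\|_\triangle^2\le(L_B/\beta)\langle y,g\rangle_\triangle$. The last assertion follows from the triangle inequality.

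(ii) With $y=J_Au$ and $g=u-y$, we have $[y,u]=[y,g]$ and $\|u\|_\triangle^2-\|y\|_\triangle^2\ge2\langle y,g\rangle_\triangle$.

(iii) With $g=\lambda Bu$, we have $[u-g,u]=[u,g]$ and
$$\|g\|_\triangle^2\le\frac\lambda\eta\langle u,g\rangle_\triangle,\qquad \|u\|_\triangle^2-\|u-g\|_\triangle^2\ge\Big(2-\frac\lambda\eta\Big)\langle u,g\rangle_\triangle. \tag{9}$$
This gives (7). The same inequalities for pairs of points give (2). □

In particular, projections and proximal mappings are $\frac12$-angle-bounded. An $L_f$-Lipschitz gradient of a convex function on $H$ is $(1/L_f)$-inverse strongly monotone [14]. By Lemma 4, every proximal-gradient mapping $J_{\lambda\partial h}(I-\lambda\nabla f)$ with $0<\lambda<2/L_f$ is therefore averaged and angle-bounded. This includes gradient projection.

Given a nonexpansive $T$, a point $p\in\mathrm{Fix}(T)$, and the orbit $x_n=T^nx_0$, we write
$$R=\|x_0-p\|,\qquad w_n=\|x_{n+1}-x_n\|^2,\qquad d_n=D_T(x_n,p). \tag{10}$$
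The next lemma collects standard facts, including (5).

**Lemma 6.** (i) *If $T$ is averaged with constant $\kappa$, then $\{w_n\}$ is nonincreasing, $\sum d_n\le R^2$, $w_n\le\kappa d_n$, and $d_n\le2R\sqrt{w_n}$. Hence $w_n\le\kappa R^2/(n+1)$ and $w_n=o(1/n)$.*

(ii) *Let $T$ be a composite mapping in which each of the averaged mappings $S_i$ occurs. There is a constant $c_T$ such that $r(x)^2\le c_TD_T(x,p)$ for all $x\in H$ and $p\in\Omega$.*

(iii) *If the $S_i$ are firmly nonexpansive and $T=S_N\cdots S_1$, one can take $c_T=N$. Moreover, $r(x)\le\|x-p\|$.*

*Proof.* Part (i) follows from (1), (2), and $d_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2$.

For (ii), we show by induction on the expression for $T$ that $\|x-S_ix\|^2\le\mathrm{const}\cdot D_T(x,p)$ for each $S_i$ occurring in it. If $T=\sum t_jU_j$, use $D_T\ge\sum t_jD_{U_j}$. If $T=U_2U_1$, put $y=U_1x$ and use
$$D_T(x,p)=D_{U_1}(x,p)+D_{U_2}(y,p),\qquad\|x-S_ix\|\le\|y-S_iy\|+2\|x-y\|,$$
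together with (2) for $U_1$.

For (iii), put $y_0=x$ and $y_i=S_iy_{i-1}$. Then $\sum_i\|y_i-y_{i-1}\|^2\le D_T(x,p)$. Since $I-S_i$ is nonexpansive, we have both $\|x-S_ix\|\le\|x-p\|$ and
$$\|x-S_ix\|\le\|y_{i-1}-y_i\|+\|x-y_{i-1}\|\le\sum_j\|y_j-y_{j-1}\|.$$
The Cauchy–Schwarz inequality finishes the proof. □

The following construction supplies most of our lower bounds. A slow rotation acts as a delay, and only near time $n$ does it bring the orbit into a direction in which the subspaces differ. The back-and-forth fan of subspaces is as in [9]; the delay is what produces the larger residual. Complex inner products are linear in the first variable, and complex Hilbert spaces are regarded as real ones through $\mathrm{Re}\langle\cdot,\cdot\rangle$.

**Lemma 7.** *Let $n,L,M\ge1$ be integers, and let $z\in\mathbf C$ satisfy $|z|=1$ and $\tau:=\mathrm{Re}\,z>0$. Put*
$$V=\min\Big\{M\tau,\frac1{4n\tau}\Big\},\qquad s_0=\frac VM. \tag{11}$$
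*Suppose that a complex Hilbert space contains a copy $E$ of $L^2([0,s_0];\mathbf C)$ and a unit vector $b\perp E$. Let $U$ be a linear operator with $Ub=0$ that acts on $E$ as multiplication by $(1-sz)^M$, where $s\in[0,s_0]$ is the variable. Then there are closed subspaces $C_1,\dots,C_L$ and a unit vector $x_0$ such that $x_n=(UP_{C_L}\cdots P_{C_1})^nx_0$ satisfies*
$$\frac1L\sum_{j=1}^Ld(x_n,C_j)^2\ge10^{-4}\min\{1,LV\}. \tag{12}$$

*Proof.* Let $\Lambda=U|_E$. Put $\rho(s)=6s(s_0-s)/s_0^3$ and $a=\sqrt\rho$, a unit vector of $E$. Since $s_0\le\tau$, we have $1-2s_0\tau\le|1-sz|^2\le1$ on $[0,s_0]$. Thus $\|\Lambda\|\le1$ and
$$\|\Lambda^{*n}a\|^2\ge1-2Mns_0\tau\ge\tfrac12. \tag{13}$$
For $k\ge1$, the function $(1-sz)^{Mk}$ has a second primitive of modulus at most $(Mk)^{-2}$. Two integrations by parts give
$$|\langle\Lambda^ka,a\rangle|\le\frac{|\rho'(0)|+|\rho'(s_0)|+\int_0^{s_0}|\rho''|}{(Mk)^2}=\frac{24}{(kV)^2}.$$
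Consequently,
$$\sum_{k\ge1}|\langle\Lambda^ka,a\rangle|\le\int_0^\infty\min\Big\{1,\frac{24}{(tV)^2}\Big\}dt\le\frac{10}V. \tag{14}$$

Put $\psi=\min\{1/L,\sqrt{V/(50L)}\}$ and $\varphi_j=\psi\min\{j,L+1-j\}\in[0,1]$ for $0\le j\le L+1$. Define
$$C_j=(E\ominus\mathbf Ca)\oplus\mathbf C(a\cos\varphi_j+b\sin\varphi_j),\quad1\le j\le L.$$
On $E$, the product $UP_{C_L}\cdots P_{C_1}$ equals $T=\Lambda(I-\gamma\langle\cdot,a\rangle a)$, where
$$1-\gamma=\prod_{j=1}^{L+1}\cos(\varphi_j-\varphi_{j-1}).$$
Here $\|T\|\le1$ and $0\le\gamma\le(L+1)\psi^2/2\le V/50$. Telescoping gives
$$T^{*n}a-\Lambda^{*n}a=-\gamma\sum_{k=1}^n\langle\Lambda^{*k}a,a\rangle\,T^{*(n-k)}a.$$
By (13) and (14), $\|T^{*n}a\|\ge2^{-1/2}-\frac15>\frac12$.

Take $x_0=T^{*n}a/\|T^{*n}a\|$. Then $x_n\in E$ and $|\langle x_n,a\rangle|>\frac12$, so
$$d(x_n,C_j)=|\langle x_n,a\rangle|\sin\varphi_j\ge\varphi_j/4.$$
Since $\sum_j\min\{j,L+1-j\}^2\ge L^3/12$, the left side of (12) is at least $\psi^2L^2/192\ge\min\{1,LV\}/9600$. □

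## 3. Main Results

We begin with cyclic projections, for which a direct argument gives small constants.

**Theorem 8.** *Let $C_1,\dots,C_N$, $N\ge2$, be closed convex subsets of $H$ with nonempty intersection $\Omega$. Let $x_{n+1}=P_{C_N}\cdots P_{C_1}x_n$ and $R=d(x_0,\Omega)$. Then, for every $n\ge1$,*
$$\|x_{n+1}-x_n\|\le\frac{NR}n,\qquad\max_id(x_n,C_i)\le NR\sqrt{\frac2n}. \tag{15}$$

*Proof.* Use (10) with $p=P_\Omega x_0$.

*Step 1.* We show that
$$w_{k+1}^2\le\tfrac12N^2d_{k+1}(w_k-w_{k+1}),\quad\forall k\ge0. \tag{16}$$

Indeed, let $y_0=x_k$ and $y_i=P_{C_i}y_{i-1}$ be the points of one sweep, and put $g_i=y_{i-1}-y_i$. Let $y_i'$ and $g_i'$ be the corresponding vectors in the next sweep. Firm nonexpansiveness gives
$$\sum_i\|g_i'\|^2\le d_{k+1},\qquad\sum_i\|g_i'-g_i\|^2\le w_k-w_{k+1}. \tag{17}$$
The vector $g_i'$ is an outward normal to $C_i$ at $y_i'$, and $y_i\in C_i$. Hence $\langle g_i',y_i'-y_i\rangle\ge0$. Moreover,
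$$y_i'-y_i=x_{k+2}-x_{k+1}+\sum_{j>i}(g_j'-g_j),\qquad\sum_ig_i'=x_{k+1}-x_{k+2}.$$
Summing over $i$, we obtain
$$w_{k+1}\le\sum_{i<j}\langle g_i',g_j'-g_j\rangle.$$
This sum has at most $N^2/2$ terms, so (16) follows from (17) and the Cauchy–Schwarz inequality.

*Step 2.* We deduce (15).

By (16) and the inequality of arithmetic and geometric means,
$$4(k+1)w_{k+1}\le2N^2d_{k+1}+(k+1)^2(w_k-w_{k+1}).$$
Sum over $0\le k<n$. The last terms add up to $\sum_{k<n}(2k+1)w_k-n^2w_n$. Since $w_0\le Nd_0$, we get
$$\sum_{k=1}^n(2k-1)w_k+n^2w_n\le w_0+2N^2\sum_{k=1}^nd_k\le2N^2R^2.$$
The left side is at least $2n^2w_n$, because $\{w_k\}$ is nonincreasing. This proves the first bound. Lemma 6 gives $r(x_n)^2\le2NR\sqrt{w_n}$, which proves the second. □

The next theorem removes the need for normal cones or objective functions. It is a nonlinear counterpart of the estimates for Ritt operators in [6, 7], and a discrete relative of the $1/t$ decay of the velocity in subdifferential flows [15].

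**Theorem 9.** *Let $T:H\to H$ be averaged with constant $\kappa$ and $\sigma$-angle-bounded, with $\sigma<\infty$. Let $p\in\mathrm{Fix}(T)$, $x_n=T^nx_0$, $R=\|x_0-p\|$, and $K=\max\{1,\kappa,\sigma\}$. Then*
$$\sum_{n=0}^\infty(n+1)\|x_{n+1}-x_n\|^2\le6000K^2R^2. \tag{18}$$
*In particular, $\|x_{n+1}-x_n\|\le110KR/(n+1)$ and $\|x_{n+1}-x_n\|=o(1/n)$.*

*Proof.* Translate so that $p=0$, and put $\omega(x,y)=\langle Tx,y\rangle-\langle Ty,x\rangle$. Then $\omega$ is antisymmetric and $\omega(x,0)=0$. Expanding the bracket in (7) gives
$$\omega(x,y)+\omega(y,z)-\omega(x,z)\le K\big(D_T(x,y)+D_T(y,z)+D_T(x,z)\big). \tag{19}$$
We apply (19) to a dyadic triangulation of a piece of the orbit.

Fix $k\ge0$ and a power of two $q\ge1$. For $h\in\{1,2,4,\dots,q\}$, define
$$\Sigma_h(k)=\sum_{l=0}^{q/h-1}\omega(x_{k+lh},x_{k+(l+1)h}),\qquad\Delta_h(k)=\sum_{l=0}^{q/h-1}D_T(x_{k+lh},x_{k+(l+1)h}).$$

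*Step 1.* We show that
$$2qw_{k+q}\le\big(K+\tfrac12\big)d_k+\big(K-\tfrac12\big)d_{k+q}+2K\sum_h\Delta_h(k). \tag{20}$$

Indeed, for $h<q$, apply (19) to the triples $(x_j,x_{j+h},x_{j+2h})$ with $j=k,k+2h,\dots,k+q-2h$. This gives $\Sigma_h\le\Sigma_{2h}+K(\Delta_h+\Delta_{2h})$. The triple $(x_k,x_{k+q},0)$ gives $\Sigma_q\le K(\Delta_q+d_k+d_{k+q})$. Adding these inequalities, we find
$$\Sigma_1\le K(d_k+d_{k+q})+K\Delta_1+2K\sum_{h\ge2}\Delta_h. \tag{21}$$
On the other hand,
$$\omega(x_j,x_{j+1})=\|x_{j+1}\|^2-\langle x_{j+2},x_j\rangle=\tfrac12\|x_{j+2}-x_j\|^2-\tfrac12(d_j-d_{j+1}).$$
By the parallelogram law and (2),
$$\|x_{j+2}-x_j\|^2=2w_j+2w_{j+1}-\|x_{j+2}-2x_{j+1}+x_j\|^2\ge4w_{j+1}-KD_T(x_j,x_{j+1}).$$
Therefore $\Sigma_1\ge2qw_{k+q}-\frac K2\Delta_1-\frac12(d_k-d_{k+q})$. Together with (21), this proves (20).

*Step 2.* Put $\alpha_m=m^2w_m$ and $\varepsilon_m=\sum_{k=m}^{3m-1}d_k$. We show that
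$$\alpha_{3m}\le\tfrac12\alpha_m+648K^2\varepsilon_m,\quad\forall m\ge36K. \tag{22}$$

Indeed, for each $h$, telescoping gives
$$\sum_{j\ge m}D_T(x_j,x_{j+h})\le\|x_m-x_{m+h}\|^2\le h^2w_m.$$
Hence $\sum_{k\ge m}\Delta_h(k)\le qhw_m$. Suppose that $q\le m$, and sum (20) over $m\le k<2m$. Since $\sum_hh\le2q$, we obtain
$$2mqw_{3m}\le2K\varepsilon_m+4Kq^2w_m.$$
Equivalently, $\alpha_{3m}\le9K(m/q)\varepsilon_m+18K(q/m)\alpha_m$. The power of two with $m/(72K)<q\le m/(36K)$ gives (22).

*Step 3.* We deduce (18).

Let $m_0=\lceil36K\rceil\le37K$ and $m_j=3^jm_0$. By Lemma 6, both $\alpha_{m_0}$ and $\sum_{n<m_0}(n+1)w_n$ are at most $37K^2R^2$. Also $\sum_j\varepsilon_{m_j}\le R^2$. Summing (22) over finitely many $j$ and passing to the limit gives
$$\sum_j\alpha_{m_j}\le2(37+648)K^2R^2=1370K^2R^2.$$
For $m\ge36$, we have $\sum_{n=m}^{3m-1}(n+1)w_n\le m(4m+1)w_m\le4.1\,\alpha_m$. This proves (18).

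Since $\{w_n\}$ is nonincreasing, the series in (18) is at least $(n+1)^2w_n/2$, and its tail over $k\ge n/2$ is at least $n^2w_n/4$. The two remaining assertions follow. □

We can now determine the worst case of the cyclic method in all three parameters.

**Theorem 10.** *Let $N\ge2$, $n\ge1$, and $\sigma\in[1,\infty]$. Put*
$$\Phi=\min\Big\{1,\ \frac{N(N+\sigma)}n,\ \sqrt{\frac{N^3}n}\Big\}.$$

(i) *Let $S_1,\dots,S_N$ be firmly nonexpansive and $\sigma$-angle-bounded, with $\Omega\ne\emptyset$. Then (4) satisfies $r(x_n)^2\le220\,\Phi\,d(x_0,\Omega)^2$.*

(ii) *If $H$ is infinite-dimensional, there are linear mappings as in (i) and a unit vector $x_0$ such that*
$$r(x_n)^2\ge\frac1N\sum_{i=1}^N\|x_n-S_ix_n\|^2\ge10^{-7}\Phi. \tag{23}$$

(iii) *If $\sigma\le N$, the mappings in (ii) can be taken to be orthogonal projections. Thus, in infinite dimension, the worst case in Problem 1 has order $\min\{1,N/\sqrt n\}$.*

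*Proof.* *Step 1.* We prove (i).

Take $p=P_\Omega x_0$. By Lemma 4, the product is averaged with constant $N$ and is $(\sigma+N/2)$-angle-bounded. Lemma 6 gives
$$r(x_n)\le R,\qquad r(x_n)^2\le2NR\sqrt{w_n},\qquad\sqrt{w_n}\le R\sqrt{N/n}.$$
If $\sigma<\infty$, Theorem 9 also gives $\sqrt{w_n}\le110(N+\sigma)R/n$. These bounds imply (i).

For the lower bounds it suffices to work in one separable space, since an example can be embedded in $H$ and extended by the identity. Put $L=\lfloor N/2\rfloor\ge N/3$ and $M=\lceil N/2\rceil$. The first $L$ mappings will be the projections of Lemma 7, and the last $M$ will have product $U$. The mean in (23) is then at least
$$10^{-5}\min\{1,NV\}. \tag{24}$$

*Step 2.* We prove (ii) for $\sigma>N$.

Let $\tau=\max\{1/\sigma,1/(2\sqrt{Mn})\}$, and choose $z$ with $|z|=1$ and $\mathrm{Re}\,z=\tau$. Then (11) gives
$$V=\min\Big\{\frac\sigma{4n},\frac12\sqrt{\frac Mn}\Big\}.$$
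On $E\oplus\mathbf Cb$, let each of the last $M$ mappings annihilate $b$ and act on $E$ as multiplication by $1-sz$.

Since $s\le\tau$, we have $1-|1-sz|^2\ge s\tau\ge s^2$. Thus these mappings are firmly nonexpansive. For a triple $u$ of complex numbers,
$$|[(1-sz)u,u]|=s|[zu,u]|\le s\|u\|_\triangle^2\le\tau^{-1}\big(1-|1-sz|^2\big)\|u\|_\triangle^2.$$
Integration in $s$ shows that the mappings are $\sigma$-angle-bounded. Since $\min\{1,NV\}\ge\Phi/8$, inequality (23) follows from (24).

*Step 3.* We prove (ii) and (iii) for $\sigma\le N$. In this case $\Phi\le\min\{1,2N^2/n\}$.

If $N=2$, take two lines through the origin whose angle $\varphi$ satisfies $\sin^2\varphi=1/(2n)$, and let $x_0$ be a unit vector on the second line. Then $\|x_n\|=(1-1/(2n))^n\ge\frac12$, so the mean in (23) is at least $1/(16n)$.

If $N\ge3$, then $M\ge2$. We realize $U$ by a loop of complex lines, the configuration behind the sinusoidal spiral of [10]. Put
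$$\zeta=e^{2\pi\mathrm i/M},\qquad z=\frac{1-\bar\zeta}{|1-\zeta|},\qquad\tau=\mathrm{Re}\,z=\sin\frac\pi M.$$
For $s\in[0,s_0]$, let $t=s/|1-\zeta|\le\frac12$ and $e_j(s)=(\sqrt{1-t},\sqrt t\,\zeta^j)\in\mathbf C^2$. In $L^2([0,s_0];\mathbf C^2)\oplus\mathbf Cb$, consider the closed subspaces
$$E_j=\{fe_j:f\in L^2([0,s_0];\mathbf C)\},\qquad E=E_0=E_M.$$
Since $\langle e_{j-1}(s),e_j(s)\rangle=1-sz$, the operator $U=P_{E_M}\cdots P_{E_1}$ satisfies the assumptions of Lemma 7. From $2/M\le\tau\le\pi/M$ we get $V\ge\min\{2,N/(26n)\}$. Hence $\min\{1,NV\}\ge\Phi/52$, and (24) gives (23).

Finally, $\Phi\ge\min\{1,N^2/n\}$ for every $\sigma$. With (i), this proves the last assertion of (iii). □

The exponents $1/2$ and $1/4$ also govern averages, $W$-mappings, and all other composite mappings.

**Theorem 11.** *Let $S_1,\dots,S_N$ be averaged with $\Omega\ne\emptyset$. Let $T$ be a composite mapping in which every $S_i$ occurs, and let $x_n=T^nx_0$.*

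(i) *We have $r(x_n)=o(n^{-1/4})$.*

(ii) *If every $S_i$ is angle-bounded, in particular if every $S_i$ is a proximal-gradient mapping as in Section 2, then $r(x_n)=o(n^{-1/2})$.*

(iii) *The exponent in (i) is optimal, even if the composite mapping changes at every step. Namely, on $\ell^2(\mathbf Z)$ there are a linear firmly nonexpansive $S_1$ and an orthogonal projection $S_2$ with the following property, where $S_i=I$ for $i\ge3$. For any $n,\ell\ge1$ and any prescribed composite mappings $T_1,\dots,T_n$ of length at most $\ell$, some unit vector $x_0$ satisfies*
$$r(T_n\cdots T_1x_0)\ge\frac1{7\sqrt\ell\,n^{1/4}}. \tag{25}$$

*Proof.* By Lemma 4, $T$ is averaged, and in (ii) it is also angle-bounded. Lemma 6 gives $r(x_n)^2\le2c_TR\sqrt{w_n}$. Now (i) follows from $w_n=o(1/n)$, and (ii) follows from Theorem 9.

For (iii) we use the averaged shift, a familiar example for Krasnosel'skii–Mann iterations [16]. Put
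$$(S_1x)(j)=\tfrac12\big(x(j)+x(j-1)\big),$$
and let $S_2$ be the projection onto the sequences supported in $\{j\le0\}$. Thus $S_1=I-\frac12B$ is a forward step for the inclusion $0=Bx$, where $(Bx)(j)=x(j)-x(j-1)$ is $\frac12$-inverse strongly monotone. For every $x$,
$$|x(0)|\le|x(1)-x(0)|+|x(1)|\le3r(x). \tag{26}$$

Under either mapping, the coordinates with $j\le0$ of the image depend only on the coordinates with $j\le0$ of the argument, and $S_2$ leaves them unchanged. To compute the zeroth coordinate of $y=T_n\cdots T_1x_0$, we may therefore replace $S_2$ by $I$. Each $T_k$ then becomes convolution with a probability measure on $\{0,\dots,\ell\}$. Hence $y(0)=\mathbb E\,x_0(-X)$, where $X$ is a sum of $n$ independent variables and $\mathrm{Var}\,X\le n\ell^2/4$.

The set $F=\{j\in\mathbf Z:|j+\mathbb EX|<\ell\sqrt n\}$ has at most $3\ell\sqrt n$ elements. By Chebyshev's inequality, it contains $-X$ with probability at least $\frac34$. Taking $x_0=|F|^{-1/2}\mathbf 1_F$ gives $y(0)\ge\frac34(3\ell\sqrt n)^{-1/2}$, and (26) yields (25). □

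For linear constraints, the angle condition cannot be replaced by a weaker one, in the following sense.

**Theorem 12.** *Let $S$ be a linear firmly nonexpansive mapping on $H$, and let $H_{\mathbf C}$ be the complexification of $H$. Let $\widehat S$ act pointwise as $S\oplus I$ on $\mathcal H=L^2([0,1];H_{\mathbf C}\oplus\mathbf C)$. The following are equivalent.*

(i) *$S$ is angle-bounded.*

(ii) *There is a constant $c$ such that, for all closed subspaces $C,E\subset\mathcal H$, the cyclic method for $P_C,\widehat S,P_E$ satisfies $r(x_n)\le c\|x_0\|/\sqrt n$ for all $x_0\in\mathcal H$ and $n\ge1$.*

*Proof.* Inequalities (2) and (7) pass from $S$ to $\widehat S$ by addition and integration. Hence (i) implies (ii) by Theorem 10.

Suppose that (i) fails, and fix $\sigma\ge1$. By linearity, (7) fails for a triple of the form $u=(x,y,0)$. We may assume that $\xi=x+\mathrm iy$ is a unit vector. Put $\mu=\langle(I-S)\xi,\xi\rangle$. Then $\mathrm{Im}\,\mu=[Su,u]$, and firm nonexpansiveness gives
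$$\|(I-S)\xi\|^2\le\mathrm{Re}\,\mu\le D_S(x,0)+D_S(y,0)\le\|u\|_\triangle^2-\|Su\|_\triangle^2.$$
Thus $|\mathrm{Im}\,\mu|>\sigma\,\mathrm{Re}\,\mu$. In particular $(I-S)\xi\ne0$, so $\mathrm{Re}\,\mu>0$. The number $z=\mu/|\mu|$ therefore has real part $\tau\in(0,1/\sigma)$.

Take $L=M=1$ in (11). For large $n$, we have $s_0=V=1/(4n\tau)<\min\{1,|\mu|\}$. For $s\in[0,s_0]$, put $t=s/|\mu|$ and $e(s)=(\sqrt t\,\xi,\sqrt{1-t})$. Then $\langle(S\oplus I)e(s),e(s)\rangle=1-sz$.

Let $E=\{fe:f\in L^2([0,s_0];\mathbf C)\}$, with functions extended by zero, and let $b$ be a unit vector supported in $(s_0,1]$. Lemma 7 applies to $U=P_E\widehat S$. It gives a subspace $C$ and a unit vector $x_0$ with $n\,r(x_n)^2\ge10^{-4}\sigma/4$. Since $\sigma$ is arbitrary, (ii) fails. □

**Corollary 13.** *Let $f_1,\dots,f_N:H\to\mathbf R$ be convex functions with $L_f$-Lipschitz gradients and a common minimizer. For every $\lambda\in(0,2/L_f)$, the incremental gradient method, which is (4) with $S_i=I-\lambda\nabla f_i$, satisfies $f_i(x_n)-\min f_i=o(1/n)$ for each $i$.*

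*Proof.* Let $p$ be a common minimizer and put $y=S_{i-1}\cdots S_1x_n$. By convexity and the two-point form of (9),
$$f_i(y)-f_i(p)\le\langle\nabla f_i(y),y-p\rangle\le\frac{d_n}{\lambda(2-\lambda L_f)}.$$
By (2), both $\|\nabla f_i(y)\|^2$ and $\|x_n-y\|^2$ are $O(d_n)$. The Lipschitz continuity of $\nabla f_i$ then gives $f_i(x_n)-f_i(p)=O(d_n)$. Finally, $d_n\le2R\sqrt{w_n}=o(1/n)$ by Lemmas 4–6 and Theorem 9. □

*Remark 14.* Lemma 4 needs no common fixed point. Hence the increments of cyclic projections are $o(1/n)$ even for sets with empty intersection, provided that the product has a fixed point. It follows that
$$x_n-\frac1{n+1}\sum_{k=0}^nx_k=\frac1{n+1}\sum_{k=0}^{n-1}(k+1)(x_{k+1}-x_k)\longrightarrow0.$$
So the Cesàro means converge in norm exactly when the iterates do; compare the examples in [17].

*Remark 15.* Theorem 10 shows that the passage from increments to residuals in (5) cannot be improved in order. What distinguishes minimization constraints from general inclusions is the size of the increments.

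The lower bounds concern the last iterate of methods without an anchor. The simplest steepest-descent term gives Halpern's iteration $x_{n+1}=(x_0+(n+1)Tx_n)/(n+2)$. For nonexpansive $T$ and $p\in\mathrm{Fix}(T)$, it satisfies $\|x_n-p\|\le R$ and $\|x_n-Tx_n\|\le2R/(n+1)$ [18]. For a product of $N$ firmly nonexpansive mappings with a common fixed point $p$, Lemma 6 (iii) then gives $r(x_n)^2\le4NR^2/(n+1)$. Thus an anchor improves the exponent from $1/4$ to $1/2$ for general inclusions, while for minimization constraints the plain iteration already has exponent $1/2$.

Our upper bounds assume a fixed order and fixed parameters. Our lower bounds do not address a fixed finite dimension. The absolute constants have not been optimized.
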